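\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Xn}{\mathbf X_n^\ast}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\CL}{C_{\mathrm{LSI}}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\wh}{\widehat}
\newcommand{\te}{\widetilde\varepsilon}

\title{\bf Posterior Approximation via Langevin Dynamics with an Estimated Score: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a model can be simulated but its likelihood cannot be evaluated, one can learn the likelihood score and run Langevin Monte Carlo with the estimate. Jiang, Wang and Yang (2025) bounded the total variation error of this sampler. Their proof combines an imported chi-square convergence theorem, Girsanov's theorem and a fourth-moment analysis of the score error. We give a short proof that needs none of the three. We kill the chain when it leaves a ball and estimate the $L^2$ norm of the surviving density by integration by parts. The argument uses only a Poincar\'e inequality and asks nothing of the estimated score outside the ball. It also replaces the score error $\varepsilon_n$ by $\varepsilon_n^2/\log n$ and, up to a remainder of order $n^{-3}$ per unit time, removes its growth with the running time.
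\end{abstract}

\section{Introduction}

In many scientific models, generating data is easy and computing the likelihood is not. For such models, \citet{jiang2025} train a network to approximate the score of one observation, make it nearly satisfy the Bartlett identities, and sum it over the sample to drive Langevin Monte Carlo (LMC). Their main result, Theorem~2 of that paper, bounds the posterior approximation error by a burn-in term, a discretization term and a score term.

This paper proves that result from first principles. The proof rests on two observations. First, the error made in one step of LMC can be bounded by applying one elementary inequality twice, once to the posterior and once to the Gaussian noise. Second, killing the chain outside a ball can only lower the $L^2$ norm of its density, and it does not change the integral of a test function supported in the ball. The same one-step estimate therefore controls both the distance to the posterior and the mass that has been killed.

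No comparison chain is needed. The statistical work reduces to a second-moment bound for the score error on the ball, which comes from one Taylor expansion. Beyond calculus and elementary probability, the proof quotes only the fact that a log-Sobolev inequality implies a Poincar\'e inequality. We state explicitly one hypothesis that the original proof uses without listing it, namely smoothness of the prior; Remark~\ref{rmk:prior} shows that it cannot simply be omitted.

Section~\ref{sec:background} sets up the problem and describes earlier arguments. Section~\ref{sec:killed} analyzes the killed chain for a general target. Section~\ref{sec:theory} derives the posterior approximation theorem, and Section~\ref{sec:discussion} closes with some limitations. Complete proofs are in Appendix~\ref{sec:proofs}.

\section{Background and Preliminary Results}\label{sec:background}

Let $\Xn=(X_1^\ast,\dots,X_n^\ast)$, $n\ge2$, be i.i.d.\ from $P_{\theta^\ast}$, where $\theta^\ast\in\R^d$. Write $\pi$ for the prior density, $\pi_n$ for the posterior, and $s^\ast(\theta,x)=\nabla_\theta\log p_\theta(x)$ for the score. As in \citet{jiang2025}, the score obeys the Bartlett identities
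\begin{equation}\label{eq:bartlett}
\E s^\ast=0,\qquad \E\big[\nabla_\theta s^\ast+s^\ast s^{\ast T}\big]=0,
\end{equation}
and its estimate $\wh s(\theta,x)$ is treated as a fixed function. Omitted arguments are always $(\theta^\ast,X)$ with $X\sim P_{\theta^\ast}$. The sampler starts from a law $\wh\pi_n^0$ and iterates
\begin{equation}\label{eq:lmc}
\theta_{k+1}=\theta_k+\tau_n\Big(\sum_{i=1}^n\wh s(\theta_k,X_i^\ast)+\nabla\log\pi(\theta_k)\Big)+\sqrt{2\tau_n}\,U_k,
\end{equation}
with independent $U_k\sim\mathcal N(0,I_d)$. For $K\ge1$, the law of $\theta_K$ given the data is denoted by $\wh\pi_n$. We use $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $\TV(P,Q)=\sup_A|P(A)-Q(A)|$, and $d_{\chi^2}(P,Q)=\int(\mathrm dP/\mathrm dQ)^2\dd Q-1$.

\subsection{Challenges in the existing proof}

\citet{jiang2025} compare \eqref{eq:lmc} with LMC run on the true score. For that second chain they import a chi-square convergence theorem from \citet{ding2024}. They bound the distance between the two chains by the Pinsker inequality and Girsanov's theorem, and then change measure to the posterior. This last step calls for the fourth moment of the score error over all of $\R^d$. Bounding it takes eighth-moment estimates, a tail bound for the maximum likelihood estimator (MLE), and a global growth condition on $\wh s$. From their proof we keep only the rescaling, the Taylor expansion and the use of \eqref{eq:bartlett}; these give Lemma~\ref{lem:score}.

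\subsection{Langevin sampling with exact and inexact scores}

Differentiating a divergence along an interpolation of LMC is the method of \citet{vempala2019}, which \citet{erdogdu2022} applied to the chi-square divergence. Our one-step estimate follows \citet{chewi2021} in weighting the discretization error by the density ratio and in bounding the drift by Lemma~\ref{lem:ibp}. They handle the Gaussian noise with the Donsker--Varadhan formula and a log-Sobolev inequality, where we apply Lemma~\ref{lem:ibp} again. Related weighted estimates appear in \citet{yang2022} and \citet{xin2026}.

The closest strategy to ours is that of \citet{lee2022}. They prove a chi-square bound for a uniformly accurate score and then discard trajectories that visit a bad set. They sum the probabilities of such visits over the iterations, so their bound deteriorates as the step size tends to zero with the time horizon fixed. We avoid the sum by using a cutoff function. For reversible diffusions, bounding exit probabilities by the energy of a cutoff is classical \citep{fukushima2011}. Localizing a posterior sampler to a ball is also familiar; see \citet{nickl2020} and \citet{altmeyer2022}.

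\subsection{An integration by parts inequality}

Let $\mu$ be a positive $C^1$ probability density on $\R^d$ whose score $b=\nabla\log\mu$ is $L$-Lipschitz. Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mu)$. The Poincar\'e inequality with constant $C$ states that
\begin{equation}\label{eq:poincare}
\operatorname{Var}_\mu(f)\le C\|\nabla f\|^2
\end{equation}
for all locally Lipschitz $f$ with $f,\nabla f\in L^2(\mu)$. It follows from the log-Sobolev inequality $\operatorname{Ent}_\mu(f^2)\le2C\|\nabla f\|^2$, $f\in C_c^\infty(\R^d)$; see \citet[Proposition~5.1.3]{bakry2014}.

\begin{lemma}[Adapted from \citealp{chewi2021}]\label{lem:ibp}
If $f\in C^1(\R^d)$ and $f,\nabla f\in L^2(\mu)$, then
\[
\|fb\|\le\sqrt{dL}\,\|f\|+2\|\nabla f\|.
\]
Moreover, \eqref{eq:poincare} implies $CL\ge1$.
\end{lemma}

Appendix~\ref{pf:ibp} gives the short proof.

\section{Killed Langevin Dynamics}\label{sec:killed}

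In this section $\mu$ is as above and satisfies \eqref{eq:poincare}. Given a measurable vector field $\wh b$ and a step size $h>0$, consider
\begin{equation}\label{eq:chain}
\alpha_{k+1}=\alpha_k+h\,\wh b(\alpha_k)+\sqrt{2h}\,U_k .
\end{equation}
Fix $R>0$, assume that $\wh b$ is bounded on the ball $B=\{y:|y|\le R+1\}$, and put
\[
\Delta=\sup_B|\wh b-b|,\qquad \sigma=2\big(\Delta+L\sqrt{dh}\big),\qquad g=\mu(|y|>R)^{1/2}.
\]
The cutoff $\varphi(y)=\min\{1,(R+1-|y|)_+\}$ vanishes outside $B$ and satisfies $\|\nabla\varphi\|\le g$ and $\|1-\varphi\|\le g$. For a family of densities $\rho_t$ with respect to $\mu$, we track
\[
F(t)=\|\rho_t\|^2,\qquad G(t)=\|\nabla\rho_t\|,\qquad m(t)=\langle\varphi,\rho_t\rangle .
\]

\subsection{One-step energy estimate}

We first follow a single step that starts inside the ball.

\begin{lemma}[One step]\label{lem:step}
Suppose $Lh\le1/64$, and let $\rho_0\in L^2(\mu)$ be nonnegative and vanish outside $B$. Let $\rho_t\mu$ be the image of $(\rho_0\mu)\otimes\mathcal N(0,I_d)$ under $(x,u)\mapsto x+t\,\wh b(x)+\sqrt{2t}\,u$. Then, for $0<t\le h$,
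\begin{equation}\label{eq:energy}
F'\le-G^2+2\sigma^2F,\qquad -m'\le g\,(G^2+\sigma^2F+1).
\end{equation}
As $t\downarrow0$, we have $\limsup F(t)\le F(0)$ and $m(t)\to m(0)$.
\end{lemma}

The proof is in Appendix~\ref{pf:step}. Both inequalities come from one bound on the difference between the flux of $\rho_t\mu$ and the flux of the exact diffusion.

\subsection{Localization by killing}

To iterate Lemma~\ref{lem:step}, we delete the mass outside $B$ before each step. This does not increase $F$ and leaves $m$ unchanged. The first inequality in \eqref{eq:energy}, together with \eqref{eq:poincare}, then bounds $F$. The terms in $G^2$ cancel in the derivative of $gF-m$, which bounds the lost mass. Appendix~\ref{pf:general} carries out these two integrations and obtains the following result.

\begin{theorem}[LMC with a locally accurate score]\label{thm:general}
Let $\mu_k$ be the law of $\alpha_k$ in \eqref{eq:chain}, and suppose $d_{\chi^2}(\mu_0,\mu)\le\eta^2$. For all $h>0$ and $K\ge1$, with $T=Kh$,
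\[
\TV^2(\mu_K,\mu)\le2e^{-T/(2C)}\eta^2+64\,dCL^2h+64\min(T,C)\,\Delta^2+10\,g\,(1+\eta^2)(1+T+LT).
\]
\end{theorem}

\section{Theoretical Results}\label{sec:theory}

We now return to the sampler \eqref{eq:lmc}. The three matching errors are needed only at the true parameter.

\begin{assumption}[Matching errors]\label{ass:error}
The numbers $\te_1,\te_2,\te_3\ge0$ satisfy
\[
\E|\wh s-s^\ast|^2\le\te_1^2,\qquad
\big\|\E[\nabla_\theta\wh s+\wh s\,\wh s^{\,T}]\big\|_F\le\te_2,\qquad
|\E\wh s|\le\te_3 .
\]
\end{assumption}

The errors $\te_{N,1}$, $\te_{N_R,m_R,2}$ and $\te_{N_R,m_R,3}$ of \citet{jiang2025} are the corresponding suprema over a neighborhood of $\theta^\ast$, so they are admissible choices. Their combined error is
\[
\varepsilon_n^2=\te_1^2(\log n)^2+\te_2^2(\log n)^2+n\,\te_3^2\log n+n^{-1}(\log n)^3 .
\]

\begin{assumption}[Regularity]\label{ass:regular}
There are positive constants $C_1,C_3,C_5,\CL,\lambda_L,\delta$ for which the following hold.
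\begin{enumerate}
\item[(a)] $\E\,\pi_n(|\theta-\theta^\ast|>t)\le\exp(-C_1nt^2)$ for all $t>\sqrt{\log n/n}$.
\item[(b)] The posterior is positive on $\R^d$, and $\nabla\log\pi_n$ is $2n\lambda_L$-Lipschitz.
\item[(c)] The posterior law of $\sqrt n(\theta-\theta^\ast)$ has log-Sobolev constant at most $\CL$.
\item[(d)] For $s\in\{s^\ast,\wh s\}$, we have $\E|s|^2\le C_5^2$ and $\E\|\nabla_\theta s\|_F^2\le C_5^2$. Also $\sum_{j=1}^d\|\nabla_\theta^2s_j(\theta,x)\|_F^2\le M(x)$ whenever $|\theta-\theta^\ast|\le\delta$, where $\E M(X)\le C_5^2$.
\item[(e)] $\big|\sum_{i=1}^n\wh s(\theta^\ast,X_i^\ast)\big|\le C_3\sqrt{n\log n}$ with probability at least $1-1/n$.
\end{enumerate}
\end{assumption}

Parts (a), (c), (d) and (e) are contained in the conditions of \citet{jiang2025}. Part (b) is their condition that $s^\ast(\cdot,x)$ be $\lambda_L$-Lipschitz, with the prior taken into account (Remark~\ref{rmk:prior}).

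Conditionally on the data, let $\mu$ be the posterior density of $\alpha=\sqrt n(\theta-\theta^\ast)$. In this coordinate, \eqref{eq:lmc} becomes \eqref{eq:chain} with
\begin{equation}\label{eq:rescale}
h=n\tau_n,\quad L=2\lambda_L,\quad C=\CL,\quad
(\wh b-b)(\alpha)=\frac1{\sqrt n}\sum_{i=1}^n(\wh s-s^\ast)\Big(\theta^\ast+\frac{\alpha}{\sqrt n},X_i^\ast\Big).
\end{equation}
Take $R=\sqrt{(1+6/C_1)\log n}$, and choose $n_0=n_0(C_1,\delta)\ge2$ so that $R+1\le\delta\sqrt n$ for all $n\ge n_0$. From here on, $\lesssim$ hides a factor that depends only on $C_1,C_3,C_5$ and $\lambda_L$.

\begin{lemma}[Score error on the ball]\label{lem:score}
Under Assumptions~\ref{ass:error} and~\ref{ass:regular}, for $n\ge n_0$,
\[
\E\Delta^2\lesssim\min\{\varepsilon_n^2/\log n,\ \log n\}\le\varepsilon_n .
\]
\end{lemma}

Taking expectations in Theorem~\ref{thm:general} now gives the main result.

\begin{theorem}[Posterior approximation error]\label{thm:main}
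Let Assumptions~\ref{ass:error} and~\ref{ass:regular} hold, and let $d_{\chi^2}(\wh\pi_n^0,\pi_n)\le\eta_\chi^2$ for a constant $\eta_\chi>0$. For all $\tau_n>0$, $K\ge1$ and $n\ge\max(n_0,\eta_\chi^{-1/2})$,
\begin{equation}\label{eq:main}
\E\,\TV^2(\wh\pi_n,\pi_n)\lesssim
\underbrace{\exp\Big(-\frac{Kn\tau_n}{5\CL}\Big)\eta_\chi^2}_{\text{\rm burn-in error}}
+\underbrace{d\,\CL\lambda_L^2\,n\tau_n}_{\text{\rm discretization error}}
+\underbrace{\varepsilon_n(Kn\tau_n+\eta_\chi\CL)}_{\text{\rm score error}} .
\end{equation}
The bound holds for every $n\ge2$ if the hidden factor may also depend on the constants $\delta$ and $\eta_\chi$. Furthermore, for $n\ge n_0$ and $T=Kn\tau_n$,
\begin{equation}\label{eq:sharp}
\begin{split}
\E\,\TV^2(\wh\pi_n,\pi_n)\lesssim{}& e^{-T/(2\CL)}\eta_\chi^2+d\,\CL\lambda_L^2\,n\tau_n\\
&+\min(T,\CL)\frac{\varepsilon_n^2}{\log n}+\frac{(1+\eta_\chi^2)(1+T)}{n^3}.
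\end{split}
\end{equation}
\end{theorem}

Lemma~\ref{lem:score} and Theorem~\ref{thm:main} are proved in Appendices~\ref{pf:score} and~\ref{pf:main}. Inequality \eqref{eq:main} is Theorem~2 of \citet{jiang2025}. Their step-size restriction, their concentration condition on the MLE and their global growth condition on $\wh s$ are not needed. Inequality \eqref{eq:sharp} shows in addition that the score error enters quadratically and stops accumulating after time $\CL$.

\begin{remark}[Smoothness of the prior]\label{rmk:prior}\normalfont
\citet{jiang2025} list a Lipschitz condition only for $s^\ast$. The analysis of \citet{ding2024} that they invoke assumes that the whole posterior score is Lipschitz on $\R^d$, and they apply it with constant $\lambda_L$ in the coordinate $\alpha$. Their proof thus uses (b). Given their condition on $s^\ast$, part (b) holds whenever $\nabla\log\pi$ is $n\lambda_L$-Lipschitz.

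Some condition on the prior is necessary. Take $P_\theta=\mathcal N(\theta,1)$, $\theta^\ast=0$, $\wh s=s^\ast$ and $\pi(\theta)\propto\exp\{-\theta^2/2+\theta^2\sin(\theta^{-4})\}$. This prior is a bounded perturbation of a Gaussian, so their listed conditions hold for large $n$. Start from the posterior, and fix $K$ and $h=n\tau_n<1$. The first step adds $-4h\sqrt n\,\alpha_0^{-3}\cos(n^2\alpha_0^{-4})+o_p(1)$ to $\theta_0$, so $|\theta_1|\to\infty$ in probability. Each later step multiplies $\theta_k$ by $1-h+o_p(1)$. Hence the left side of \eqref{eq:main} tends to $1$. The right side tends to $e^{-Kh/(5\CL)}\eta_\chi^2+\CL h$, which can be made arbitrarily small.
\end{remark}

\begin{remark}[Full data score matching]\normalfont
\citet{jiang2025} also treat a network trained on whole datasets, under the condition $\E|n^{-1/2}\sum_i(\wh s-s^\ast)(\theta^\ast,X_i^\ast)|^2\le\varepsilon_{N,n,1}^2$. The left side equals $\E|\wh s-s^\ast|^2+(n-1)|\E\wh s|^2$. Their theorem for that setting is therefore the case $\te_1^2=\varepsilon_{N,n,1}^2$, $n\te_3^2=2\varepsilon_{N,n,1}^2$ of \eqref{eq:main}.
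\end{remark}

\section{Discussion}\label{sec:discussion}

The statistical model enters the proof through two quantities: the largest score error on a ball, and the posterior mass outside a slightly smaller ball. Theorem~\ref{thm:general} makes no use of independence, so it applies to dependent data whenever these two quantities can be bounded and the posterior satisfies the same smoothness and Poincar\'e conditions.

Two restrictions of the original result remain. One is the warm start, without which an estimated score can trap the sampler far from its target \citep{cao2026}. The other is that $\wh s$ is fixed. When the training proposal is built from the observed data, one must split the sample or bound $\E\Delta^2$ by another method.

\appendix

\section{Proofs}\label{sec:proofs}

Appendices~\ref{pf:ibp}--\ref{pf:general} concern a fixed target $\mu$. The data enter only in Appendices~\ref{pf:score} and~\ref{pf:main}.

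\subsection{Proof of Lemma~\ref{lem:ibp}}\label{pf:ibp}

We have $b\mu=\nabla\mu$, and $\nabla\cdot b\ge-dL$ almost everywhere. For compactly supported $f$, integration by parts gives
\[
\|fb\|^2=-\int\nabla\cdot(f^2b)\dd\mu\le dL\|f\|^2+2\|\nabla f\|\,\|fb\|.
\]
Solving this quadratic inequality proves the first claim for such $f$. Smooth cutoffs and Fatou's lemma give the general case.

Taking $f=1$ gives $\|b\|^2\le dL$. Applying \eqref{eq:poincare} to truncations of the coordinates shows that $\mu$ has a mean $\bar y$ and that $\|y-\bar y\|^2\le dC$. Another integration by parts then gives $d=-\langle y-\bar y,b\rangle\le d\sqrt{CL}$. \qed

\subsection{Proof of Lemma~\ref{lem:step}}\label{pf:step}

We may assume $\rho_0\ne0$. Let $\mathbf E$ denote integration of $(X,U)$ against $(\rho_0\mu)\otimes\mathcal N(0,I_d)$, and set
\[
Y=X+t\,\wh b(X)+\sqrt{2t}\,U,\qquad D=\wh b(X)-b(Y).
\]
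If $\gamma_t$ is the density of $\mathcal N(0,2tI_d)$, the Lebesgue density of $Y$ is
\[
p_t(y)=\rho_t(y)\mu(y)=\int_B\gamma_t\big(y-x-t\,\wh b(x)\big)\,p_0(x)\dd x .
\]
It is smooth and positive. Since $x+t\wh b(x)$ is bounded on $B$, $p_t$ and its derivatives are $O(e^{-|y|^2/(5h)})$, locally uniformly in $t\in(0,h]$. Also $|b(y)|=O(1+|y|)$ and $1/\mu(y)=O(e^{L|y|^2})$, with $L\le1/(64h)$. So all integrals below are finite, and we may differentiate under them and integrate by parts.

\medskip\noindent{\bf Part 1: The flux.}
Differentiating the Gaussian kernel and using $\nabla p_t=\mu\nabla\rho_t+p_tb$ gives
\begin{equation}\label{eq:flux}
\partial_tp_t=\nabla\cdot\big(\mu\,(\nabla\rho_t-w)\big),\qquad w(y)=\rho_t(y)\,\mathbf E[D\mid Y=y].
\end{equation}
Define the weighted norm $\|Z\|_\ast^2=\mathbf E[\rho_t(Y)|Z|^2]$. Then $\|1\|_\ast=\sqrt F$, and $\|w\|\le\|D\|_\ast$ by Jensen's inequality. Lemma~\ref{lem:ibp} gives both
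\begin{equation}\label{eq:twice}
\|b(Y)\|_\ast\le\sqrt{dLF}+2G
\qquad\text{and}\qquad
\|U\|_\ast\le\sqrt{dF}+\sqrt{2t}\,G .
\end{equation}
For the first bound, take $f=\rho_t$. For the second, fix $x$ and apply the lemma to the standard Gaussian, whose score is $-u$, with $f(u)=\rho_t(x+t\wh b(x)+\sqrt{2t}\,u)^{1/2}$. Then take the $L^2(\rho_0\mu)$ norm in $x$, using
\[
\mathbf Ef^2=F,\qquad \mathbf E|\nabla_uf|^2=\frac t2\,\mathbf E\,\frac{|\nabla\rho_t(Y)|^2}{\rho_t(Y)}=\frac t2\,G^2 .
\]

Since $X\in B$, we have $|D|\le\Delta+L|Y-X|$, where $Y-X=tD+t\,b(Y)+\sqrt{2t}\,U$. Taking weighted norms and inserting \eqref{eq:twice},
\[
(1-Lt)\|D\|_\ast\le4Lt\,G+\Big(\Delta+L\sqrt{dt}\,\big(\sqrt{Lt}+\sqrt2\big)\Big)\sqrt F .
\]
As $Lt\le1/64$, it follows that $\|w\|\le G/4+\sigma\sqrt F$. Testing \eqref{eq:flux} against $2\rho_t$ and against $\varphi$ now yields
\begin{align*}
F'&=-2\langle\nabla\rho_t,\nabla\rho_t-w\rangle\le-\tfrac32G^2+2\sigma G\sqrt F\le-G^2+2\sigma^2F,\\
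-m'&=\langle\nabla\varphi,\nabla\rho_t-w\rangle\le g\big(\tfrac54G+\sigma\sqrt F\big)\le g\,(G^2+\sigma^2F+1).
\end{align*}

\medskip\noindent{\bf Part 2: The limit at time zero.}
By dominated convergence, $m(t)=\mathbf E\varphi(Y)\to m(0)$. Next let $\beta=\sup_B(|b|+|\wh b|)$ and $\omega(z)=e^{\beta|z|+L|z|^2}$. For $x\in B$ and $z\in\R^d$,
\[
\gamma_t\big(z-t\wh b(x)\big)\le\gamma_t(z)\,\omega(z),\qquad \mu(x)\le\omega(z)\,\mu(x+z).
\]
The first inequality and Cauchy--Schwarz give $p_t^2\le(\int\gamma_t\omega)\,\big((\gamma_t\omega)*p_0^2\big)$. Dividing by $\mu$, integrating and using the second gives $F(t)\le(\int\gamma_t\omega)(\int\gamma_t\omega^2)\,F(0)$. Both Gaussian integrals tend to $1$ as $t\downarrow0$. \qed

\subsection{Proof of Theorem~\ref{thm:general}}\label{pf:general}

Put $S=\min(T,C)$, and note that
\begin{equation}\label{eq:sigma}
8\sigma^2S\le64\,dCL^2h+64\,S\Delta^2 .
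\end{equation}
If the right side exceeds $1$, there is nothing to prove. Since $CL\ge1$, we may therefore assume $Lh\le1/64$ and $\sigma^2S\le1/4$.

Let $\rho_0=\mathrm d\mu_0/\mathrm d\mu$. For $k=0,\dots,K-1$, define $\rho_t$ on $(kh,(k+1)h]$ by evolving $\mathbf 1_B\rho_{kh}$ as in Lemma~\ref{lem:step}. Then \eqref{eq:energy} holds between grid times, $F$ has no upward jumps, and $m$ is continuous. Each $\rho_t\mu$ has mass at most $1$.

The measure $\rho_T\mu$ is the law of $\alpha_K$ restricted to the event $\{\alpha_0,\dots,\alpha_{K-1}\in B\}$, so $\rho_T\mu\le\mu_K$. Hence $\mu(A)-\mu_K(A)\le\int_A(1-\rho_T)\dd\mu$ for every Borel set $A$. As $\varphi\le1$, this gives
\begin{equation}\label{eq:tv}
\TV^2(\mu_K,\mu)\le\|1-\rho_T\|^2\le\big(F(T)-1\big)+2\big(1-m(T)\big).
\end{equation}

\medskip\noindent{\bf Part 1: The surviving density.}
By \eqref{eq:poincare}, $CG^2\ge\operatorname{Var}_\mu(\rho_t)\ge F-1$. Thus
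\[
(F-1)'\le\kappa(F-1)+2\sigma^2,\qquad \kappa=2\sigma^2-1/C .
\]
For $0\le t\le T$ we have $2\sigma^2t\le t/(2S)\le\frac12+\frac t{2C}$, and so $e^{\kappa t}\le2e^{-t/(2C)}$. Gr\"onwall's inequality gives
\begin{equation}\label{eq:F}
F(t)-1\le e^{\kappa t}\eta^2+2\sigma^2\int_0^te^{\kappa s}\dd s\le2e^{-t/(2C)}\eta^2+8\sigma^2S .
\end{equation}
In particular, $F\le3(1+\eta^2)$ on $[0,T]$.

\medskip\noindent{\bf Part 2: The lost mass.}
By \eqref{eq:energy}, $(gF-m)'\le g(3\sigma^2F+1)$. At time zero, $F(0)\le1+\eta^2$ and $1-m(0)=\langle1-\varphi,\rho_0\rangle\le g(1+\eta^2)$. Integrating over $[0,T]$ gives
\begin{equation}\label{eq:m}
1-m(T)\le g(1+\eta^2)(2+9\sigma^2T+T)\le5g(1+\eta^2)(1+T+LT),
\end{equation}
where the last step uses $\sigma^2T\le T/(4S)\le(1+LT)/4$. Substituting \eqref{eq:F}, \eqref{eq:m} and \eqref{eq:sigma} into \eqref{eq:tv} proves the theorem. \qed

\subsection{Proof of Lemma~\ref{lem:score}}\label{pf:score}

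Write $r=\wh s-s^\ast$. By \eqref{eq:rescale}, Taylor's theorem at $\theta^\ast$ and Assumption~\ref{ass:regular}(d),
\[
\Delta\le\Big|\frac1{\sqrt n}\sum_ir(\theta^\ast,X_i^\ast)\Big|
+(R+1)\Big\|\frac1n\sum_i\nabla_\theta r(\theta^\ast,X_i^\ast)\Big\|_F
+\frac{(R+1)^2}{n^{3/2}}\sum_i\sqrt{M(X_i^\ast)} .
\]
Each sum has i.i.d.\ terms, and $\E r=\E\wh s$ by \eqref{eq:bartlett}. Separating means and variances gives
\begin{equation}\label{eq:Delta}
\E\Delta^2\lesssim\E|r|^2+n|\E\wh s|^2+\|\E\nabla_\theta r\|_F^2\log n+\frac{(\log n)^2}n .
\end{equation}
The second identity in \eqref{eq:bartlett} gives
\[
\E\nabla_\theta r=\E[\nabla_\theta\wh s+\wh s\,\wh s^{\,T}]-\E[r\,\wh s^{\,T}+s^\ast r^T],
\]
so $\|\E\nabla_\theta r\|_F\le\te_2+2C_5\te_1$ by Cauchy--Schwarz. Then \eqref{eq:Delta} yields $\E\Delta^2\lesssim\varepsilon_n^2/\log n$.

For the other bound, let $Z=n^{-1/2}\sum_i\wh s(\theta^\ast,X_i^\ast)$. By Chebyshev's inequality, $|Z-\E Z|\le2C_5$ with probability at least $3/4$. By Assumption~\ref{ass:regular}(e), $|Z|\le C_3\sqrt{\log n}$ with probability at least $1/2$. These events intersect, so $n|\E\wh s|^2=|\E Z|^2\lesssim\log n$. Both $\E|r|^2$ and $\|\E\nabla_\theta r\|_F^2$ are at most $4C_5^2$, so \eqref{eq:Delta} also yields $\E\Delta^2\lesssim\log n$. Finally, the minimum of $\varepsilon_n^2/\log n$ and $\log n$ is at most their geometric mean $\varepsilon_n$. \qed

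\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

Write $\eta=\eta_\chi$. Both $\TV$ and $d_{\chi^2}$ are unchanged by the rescaling \eqref{eq:rescale}. Assumption~\ref{ass:regular}(a) with $t=R/\sqrt n$ gives $\E g\le(\E g^2)^{1/2}\le n^{-3}$. Applying Theorem~\ref{thm:general} conditionally on the data and taking expectations,
\[
\E\,\TV^2(\wh\pi_n,\pi_n)\lesssim e^{-T/(2C)}\eta^2+dCL^2h+\min(T,C)\,\E\Delta^2+n^{-3}(1+\eta^2)(1+T).
\]
With Lemma~\ref{lem:score}, this proves \eqref{eq:sharp}.

For \eqref{eq:main}, put $H=T+\eta C$, so that the score term there is $\varepsilon_nH$. Lemma~\ref{lem:score} gives $\min(T,C)\,\E\Delta^2\lesssim\varepsilon_nH$, and only the last term remains. Note that $\varepsilon_n\ge1/(2\sqrt n)$, and that $\eta\le LH$ because $CL\ge1$. If $H\ge n$, then $\varepsilon_nH\ge1/2$ and \eqref{eq:main} is trivial. If $H<n$ and $n\ge\eta^{-1/2}$, then
\[
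\frac{(1+\eta^2)(1+T)}{n^3}\lesssim\frac{1+H^3}{n^3}\le\frac{\eta+H}{n}\lesssim\varepsilon_nH .
\]
This proves \eqref{eq:main} for $n\ge\max(n_0,\eta^{-1/2})$. For the finitely many smaller $n\ge2$, the quantity $\varepsilon_nH\ge\eta/(2L\sqrt n)$ is bounded below by a positive constant depending only on $C_1,\delta,\lambda_L$ and $\eta$. Since $\TV\le1$, \eqref{eq:main} holds for them too after enlarging the hidden factor. \qed

\end{document}
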